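\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title{A short proof of the classification of\\
minimal driver sets on path and cycle graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a path or cycle graph with adjacency matrix $A$. A driver set for $G$ is a set of vertices at which independent inputs make the system $\dot{\mathbf{x}}=A\mathbf{x}$ controllable. Maks found the driver sets of minimum size and decided which of them still control the system for all symmetric, real, non-zero edge weights, the diagonal being kept zero.

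We give a short proof of this classification which treats both graphs at once. It rests on a three-term recurrence and one explicit construction, and the only result it quotes is the Popov--Belevitch--Hautus test. The same proof classifies the driver sets of every size on these graphs, and it closes a gap in the original argument for cycles.
\end{abstract}

\section{Introduction}

Let $G$ be a simple, undirected graph with vertices $1,\ldots,n$ and adjacency matrix $A$. Given a non-empty set $S$ of vertices, write $B_S$ for the matrix whose columns are the unit vectors $\mathbf{e}_s$, $s\in S$. One calls $S$ a \textit{driver set} when $\dot{\mathbf{x}}=A\mathbf{x}+B_S\mathbf{u}$ is controllable. As in \cite{Maks}, a \textit{minimal} driver set is one of minimum cardinality.

When the edge weights are unknown, $A$ is replaced by a family of matrices. The family $\Sym(G)$ consists of the real symmetric matrices whose non-zero off-diagonal entries sit exactly on the edges of $G$, and $\Sym_0(G)$ consists of its members with zero diagonal. The sets which control every matrix in $\Sym(G)$ are the zero forcing sets; see \cite{Monshizadeh,Mousavi}. Trefois and Delvenne \cite[Theorem 5.5]{Trefois} gave a forcing criterion which allows the diagonal to be fixed at zero. Their matrices need not be symmetric, so for $\Sym_0(G)$ it directly yields only a sufficient condition. For the unweighted Laplacian of a path or cycle, Parlangeli and Notarstefano \cite{Parlangeli} described all controlling sets by divisibility conditions.

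Maks \cite[Theorems 15, 18--20, 22 and 23]{Maks} determined the minimal driver sets of the path $P_n$ and the cycle $C_n$, and those among them which control every matrix in $\Sym_0(G)$. His proof, the only one of the whole classification known to us, takes the two graphs separately. It uses their full eigenspace decompositions, Pl\"{u}cker coordinates, the zero forcing theorem, a determinant formula for weighted paths, and two lemmas on common eigenvalues of blocks.

In this paper we prove his classification (Theorems \ref{path} and \ref{cycle} below) without these tools. Three observations, each valid for both graphs, take their place:

\begin{itemize}
\item An eigenvector of $A$ changes sign under reflection in any of its zeros. Two zeros therefore give a period, and this accounts for the greatest common divisors in the answer.

\item If the diagonal is zero and an eigenvector has two zeros at distance two, then every second entry vanishes. This gives the controlling sets which are not zero forcing sets.

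\item At a vertex of degree two where a prospective eigenvector vanishes, the two edge weights can be chosen so that the contributions of the neighbours cancel. This gives all the uncontrollable weightings that are needed.
\end{itemize}

The size of $S$ plays no role in these arguments, so we give them for arbitrary $S$. They also bypass Lemma 21 of \cite{Maks}, one direction of which fails as stated (see Example \ref{C6}).

Section 2 sets up the recurrence. The proof is in section 3, for the adjacency matrix, and in section 4, for arbitrary non-zero weights. In sections 5 and 6 we read off the results of \cite{Maks} by taking $S$ to be one vertex or two.

\section{Preliminaries and notations}

\subsection{Controllability of linear systems}

The Popov--Belevitch--Hautus test \cite{Hautus} says that a pair $(X,B)$ is uncontrollable exactly when $X^T$ has an eigenvector $\mathbf{v}$ with $B^T\mathbf{v}=\mathbf{0}$. A real symmetric matrix has real eigenvalues, so we may pass to the real or imaginary part of $\mathbf{v}$. For $X\in\Sym(G)$ the test therefore takes the following form, which we use throughout:
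\begin{quote}
$(X,B_S)$ is uncontrollable if and only if $X$ has a real eigenvector which vanishes on $S$.
\end{quote}

\subsection{Graphs}

From now on $G$ is $P_n$ with $n\geq 1$ or $C_n$ with $n\geq 3$, and $S$ is a non-empty set of vertices. The vertices are numbered consecutively, and on the cycle we choose the numbering so that $n\in S$. Put $N=n+1$ for the path and $N=n$ for the cycle, and write
\[
S\cup\{0,N\}=\{s_0,s_1,\ldots,s_m\},\qquad 0=s_0<s_1<\cdots<s_m=N.
\]
We call the differences $s_j-s_{j-1}$ the \textit{gaps} of $S$.

Suppose that $X=[x_{ij}]\in\Sym(G)$ has an eigenvector $\mathbf{v}$, with eigenvalue $\lambda$, which vanishes on $S$. Put $v_0=v_N=0$, so that $v_{s_j}=0$ for all $j$, and let $w_k=x_{k,k+1}$. On the cycle the index $0$ stands for the vertex $n$; on the path we set $w_0=w_n=1$. Then
\begin{equation}
w_{k-1}v_{k-1}+w_kv_{k+1}=(\lambda-x_{kk})v_k\qquad(0<k<N). \label{rec}
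\end{equation}
As no $w_k$ is zero, two consecutive zeros would spread in both directions and give $\mathbf{v}=\mathbf{0}$. Hence\footnote{This standard fact is zero forcing along a path; compare \cite[Lemma 3.2]{Parlangeli}.}
\begin{equation}
\text{no two consecutive terms of }v_0,v_1,\ldots,v_N\text{ are both zero.} \label{zeros}
\end{equation}

\section{Driver sets}

Define
\[
g=\begin{cases}
\gcd(2s_1,\ldots,2s_m) & \text{if }G=P_n,\\
\gcd(2s_1,\ldots,2s_m,n) & \text{if }G=C_n.
\end{cases}
\]
The next proof uses the classical principle of odd reflection.\footnote{Reflected blocks also occur in the Laplacian eigenvectors of \cite[Theorem 4.4]{Parlangeli}.}

\begin{theorem}
\label{driver}
A non-empty set $S$ of vertices of $P_n$ or $C_n$ is a driver set if and only if $g\leq 2$.
\end{theorem}

\begin{proof}
Let $g\geq 3$. The sequence $v_k=\sin(2\pi k/g)$ satisfies
\begin{equation}
v_{k-1}+v_{k+1}=\lambda v_k\qquad(k\in\mathbb{Z}) \label{free}
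\end{equation}
with $\lambda=2\cos(2\pi/g)$. It vanishes at $s_0,\ldots,s_m$ but not at $1$, and for the cycle it has period $n$. So $(v_1,\ldots,v_n)^T$ is an eigenvector of $A$ which vanishes on $S$.

Conversely, take such an eigenvector and extend $v_0,\ldots,v_N$ to a solution of (\ref{free}), using the recurrence itself for the path and period $n$ for the cycle. For $s\in\{s_0,\ldots,s_m\}$ we have
\[
v_{s+k}=-v_{s-k}\qquad(k\in\mathbb{Z}),
\]
because both sides solve (\ref{free}) and they agree at $k=0$ and $k=1$. Reflecting in $s$ and then in $0$ gives $v_{2s+k}=-v_{-k}=v_k$, so $2s$ is a period. The periods form a subgroup of $\mathbb{Z}$, hence $g$ is a period. If $g\leq 2$ then $v_1=v_{-1}=-v_1$, so $v_0=v_1=0$, contrary to (\ref{zeros}).
\end{proof}

\section{Strong structural controllability}

We use the terminology of \cite{Maks}.

\begin{definition}
For a family $F$ of matrices, $(G,S)$ is strongly $F$-controllable when every pair $(X,B_S)$ with $X\in F$ is controllable. The set $S$ has type I when this holds for $F=\Sym(G)$, and type II when it holds for $F=\Sym_0(G)$ but fails for $F=\Sym(G)$.
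\end{definition}

Sets of either type are driver sets, since $A\in\Sym_0(G)$. Uncontrollable weightings will come from the following lemma, in which $G-T$ is the graph left after deleting the vertices in $T$.\footnote{With the Laplacian as $Y$ this is a known construction in zero forcing theory; see for instance \cite[Proposition 2.4]{Han}. To keep the diagonal zero we shall also apply it to the normalized adjacency matrix, whose eigenvector of square roots of degrees is standard \cite{Chung}. That choice replaces the rescaling by which Maks gives two blocks a common eigenvalue.}

\begin{lemma}
\label{extend}
Let $T$ be a set of pairwise non-adjacent vertices of degree two in $G$, and let $Y\in\Sym(G-T)$ have a real eigenvector $\mathbf{z}$ without zero entries. Then some $X\in\Sym(G)$ has an eigenvector which vanishes on $T$. If $Y$ has zero diagonal, we can take $X\in\Sym_0(G)$.
\end{lemma}

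\begin{proof}
Extend $Y$ to $X$ by putting, for each $t\in T$ with neighbours $p$ and $q$,
\[
x_{tt}=0,\qquad x_{tp}=x_{pt}=z_q,\qquad x_{tq}=x_{qt}=-z_p.
\]
Every edge meeting $T$ receives exactly one weight, and it is non-zero. Let $Y\mathbf{z}=\lambda\mathbf{z}$ and extend $\mathbf{z}$ by zeros to $\mathbf{v}$. The rows of $X\mathbf{v}=\lambda\mathbf{v}$ outside $T$ are those of $Y\mathbf{z}=\lambda\mathbf{z}$, and row $t$ reads $z_qz_p-z_pz_q=0$.
\end{proof}

\begin{theorem}
\label{strong}
A non-empty set $S$ of vertices of $P_n$ or $C_n$ has
\begin{itemize}
\item type I if and only if some gap equals $1$;
\item type II if and only if no gap equals $1$, some gap equals $2$, and some gap is odd.
\end{itemize}
\end{theorem}

\begin{proof}
If some gap equals $1$, then $S$ has type I by (\ref{zeros}). Assume from now on that no gap equals $1$, so that $S$ consists of pairwise non-adjacent vertices of degree two. Apply Lemma \ref{extend} with $T=S$, with $Y$ the Laplacian matrix of $G-S$, and with $\mathbf{z}$ the all-ones vector. It shows that $S$ does not have type I. There remains the family $\Sym_0(G)$.

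\smallskip
\textit{Some gap equals $2$ and some gap is odd.} Suppose that $X\in\Sym_0(G)$ has an eigenvector $\mathbf{v}$ vanishing on $S$. At the midpoint $k$ of a gap equal to $2$ we have $v_{k-1}=v_{k+1}=0$ and, by (\ref{zeros}), $v_k\neq 0$. So $\lambda=0$ by (\ref{rec}). The right side of (\ref{rec}) is now always zero, and $v_0=0$ makes every term with even index vanish. But some $s_j$ is odd, so $v_{s_j-1}=v_{s_j}=0$, contrary to (\ref{zeros}). Hence $S$ has type II.

\smallskip
\textit{No gap equals $2$.} Every vertex $p$ of $G-S$ then has degree $\delta_p\geq 1$ in $G-S$. Put $z_p=\sqrt{\delta_p}$, and let $Y$ have the entries $y_{pq}=1/(z_pz_q)$ on the edges of $G-S$ and zeros elsewhere. Then $(Y\mathbf{z})_p=\delta_p/z_p=z_p$. By Lemma \ref{extend} with $T=S$, the set $S$ does not have type II.

\smallskip
\textit{No gap is odd.} All $s_j$, including $N$, are then even. The set $T$ of even vertices contains $S$ and consists of pairwise non-adjacent vertices of degree two, and $G-T$ has no edges. By Lemma \ref{extend} with $Y=0$ and $\mathbf{z}$ the all-ones vector, $S$ does not have type II.
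\end{proof}

\section{Path graphs}

The results of \cite{Maks} now follow by substitution. We write $\phi$ for Euler's function.

\begin{theorem}[Maks]
\label{path}
The minimal driver sets for $P_n$ are the $\phi(n+1)$ sets $\{i\}$ with $\gcd(i,n+1)=1$. Such a set has type I if and only if $i\in\{1,n\}$. It has type II if and only if $n\geq 4$ is even and $i\in\{2,n-1\}$.
\end{theorem}

\begin{proof}
For $S=\{i\}$ we have $g=2\gcd(i,n+1)$, and the gaps are $i$ and $n+1-i$. Apply Theorems \ref{driver} and \ref{strong}, noting that $\{1\}$ is always a driver set and that if one gap is $2$, the other is $n-1$.
\end{proof}

For $n\geq 2$ the reflection $i\mapsto n+1-i$ fixes none of these sets, so they form $\frac12\phi(n+1)$ orbits under the automorphism group.

\section{Cycle graphs}

\begin{theorem}[Maks]
\label{cycle}
The minimal driver sets for $C_n$, $n\geq 3$, are the pairs of vertices whose distance $d$ satisfies $\gcd(2d,n)\in\{1,2\}$. Such a pair has type I if and only if $d=1$. It has type II if and only if $d=2$ and $n\geq 5$ is odd.
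\end{theorem}

\begin{proof}
A single vertex has $g=n\geq 3$. A pair at distance $d$ has gaps $d\leq n-d$ and $g=\gcd(2d,n)$, which is at most $2$ when $d=1$. Apply Theorems \ref{driver} and \ref{strong}.
\end{proof}

The pairs at distance $d$ form one orbit under the automorphism group. The condition on $d$ excludes $d=n/2$, so each orbit of minimal driver sets has size $n$. The condition reads $\gcd(d,n)=1$ for odd $n$ and $\gcd(d,n/2)=1$ for even $n$. The number of minimal driver sets is therefore $\frac12 n\phi(n)$ and $n\phi(n/2)$, respectively, in agreement with the table for $n\leq 12$ in \cite{Maks}.

We finish with the step of the original proof which needs repair.

\begin{example}
\label{C6}
Lemma 21 of \cite{Maks} asserts, for $X\in\Sym_0(C_n)$, $n\geq 6$ and $S=\{1,j\}$ with $3\leq j\leq n/2$, that $(X,B_S)$ is uncontrollable exactly when the blocks of $X$ on the two components of $C_n-S$ share an eigenvalue. Take $n=6$, $j=3$ and $X=A$. The blocks are the adjacency matrices of $P_1$ and $P_3$, and both are singular. Yet $S$ is a driver set, because $\gcd(4,6)=2$.
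\end{example}

The reason is that eigenvectors of the two blocks have to be matched at both vertices of $S$, while only their relative scale is free. The failing implication is used for the negative assertions in Theorems 22 and 23 of \cite{Maks}. By Theorem \ref{cycle} those assertions are correct: Lemma \ref{extend} meets the condition at each vertex separately, using the weights of its own two edges. In the example, weights alternating between $1$ and $-1$ around the cycle give the null vector $(0,1,0,1,0,1)^T$, which vanishes on $S$.

\end{document}
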